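# ORDERS OF AVERAGING FOR THE EQUIVALENCE OF OVERTAKING AND DISCOUNT CRITERIA IN DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Blackwell's 1-optimality criterion and Veinott's average overtaking criterion select the same policies in finite Markovian decision models. Flynn showed that they may differ when the state space is countable, even if an average overtaking optimal policy exists. This paper determines how much more averaging restores the equivalence, for models with countably many states, finitely many actions and bounded incomes. Veinott's first order Cesàro mean at horizon $N$ is replaced by the mean of order $k_N$, where the positive integers $k_N$ are nondecreasing and $k_N=o(N)$. The resulting criterion agrees with 1-optimality in every model if and only if $k_N/N^{1/2}\to\infty$. It agrees with 1-optimality in every model where some policy satisfies it if and only if $\liminf k_N/(\log N)^2>0$. Neither threshold is lowered by assuming optimality at all discount factors; in particular, a question of Flynn has a negative answer. The second threshold comes from a Tauberian theorem. If $\lambda=\limsup(\log N)^2/k_N$ is finite, the Cesàro means of order $k_N$ of a real series with bounded terms oscillate at most $\exp(2\lambda/\pi^2)$ times as much as its Abel means, and this constant is attained.

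*Key words and phrases.* Dynamic programming, average overtaking optimality, 1-optimality, Cesàro means of variable order, Tauberian constants.

## 1. Introduction

We use the decision model of Blackwell (1965) in the notation of Flynn (1976). A *model* has a countable state space $S$, a finite set of actions, a bounded income function and a law of motion. Policies may be randomized and may depend on the history. A *stationary* policy is a nonrandomized one that depends only on the current state. If $r_j(s,\pi)$ is the expected income on day $j$ under the policy $\pi$ from the initial state $s$, put
$$V^n(s,\pi)=\sum_{j=1}^n r_j(s,\pi),\qquad V_\beta(s,\pi)=\sum_{j=1}^\infty\beta^{j-1}r_j(s,\pi),\quad 0\le\beta<1 .$$
A policy is *$\beta$-optimal* if it maximizes $V_\beta(s,\cdot)$ for every $s$. It is *optimal* if it is $\beta$-optimal for all $\beta$ in some interval $(\beta_0,1)$. The next two criteria go back to Blackwell (1962) and Veinott (1966).

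**Definition 1.** Let $\Omega$ be a class of policies. A policy $\pi_*$ is *1-optimal in $\Omega$* if
$$\liminf_{\beta\to1-}\,(V_\beta(s,\pi_*)-V_\beta(s,\pi))\ge0,\qquad s\in S,\ \pi\in\Omega, \tag{1}$$
and *average overtaking optimal in $\Omega$* if
$$\liminf_N\frac1N\sum_{n=1}^N(V^n(s,\pi_*)-V^n(s,\pi))\ge0,\qquad s\in S,\ \pi\in\Omega. \tag{2}$$
Here and below, "in $\Omega$" is omitted when $\Omega$ contains all policies.

The two criteria are equivalent for finite $S$ (Denardo and Miller (1968), Lippman (1969)). Flynn (1976) showed that (1) does not imply (2) for countable $S$, and he recovered the implication by placing conditions on the model. We ask instead how far the criterion must be changed.

Veinott's criterion stops the process on a day drawn at random. Suppose that we draw $k$ distinct days at random from $1,\dots,N+k$ and stop on the earliest of them, $H$. Then
$$w_j=w_j(N,k)\equiv P(H>j)=\binom{N+k-j}{k}\Big/\binom{N+k}{k}=\prod_{m=0}^{j-1}\frac{N-m}{N+k-m} \tag{3}$$
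for $0\le j\le N$, and $w_j=0$ for $j>N$. The expected return is
$$W_N^k(s,\pi)=E\,V^H(s,\pi)=\sum_{j=0}^Nw_j\,r_{j+1}(s,\pi).$$
This is the $N$th Cesàro mean of order $k$ of the series of incomes.

**Definition 2.** A *schedule* is a nondecreasing sequence $\kappa=(k_1,k_2,\dots)$ of positive integers with $k_N/N\to0$. For $\varepsilon\ge0$, a policy $\pi_*$ is *$(\kappa,\varepsilon)$-optimal in $\Omega$* if
$$\liminf_N\,(W_N^{k_N}(s,\pi_*)-W_N^{k_N}(s,\pi))\ge-\varepsilon,\qquad s\in S,\ \pi\in\Omega. \tag{4}$$
It is *$\kappa$-optimal in $\Omega$* if this holds with $\varepsilon=0$.

The schedule $k_N\equiv1$ gives (2). By Lemma 1 below, raising the schedule weakens the criterion, and
$$\text{average overtaking optimality}\ \Rightarrow\ \kappa\text{-optimality}\ \Rightarrow\ \text{1-optimality}. \tag{5}$$
Thus all schedules give the same criterion when $S$ is finite, and each is a possible extension of Veinott's criterion to countable $S$.

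**Question 1.** For which schedules is $\kappa$-optimality equivalent to 1-optimality in every model?

**Question 1′.** Which schedules give the equivalence among stationary policies, when the average gains of those policies converge at a given rate?

Flynn also proved a conditional equivalence: 1-optimal policies are optimal for the long-run average gain whenever some policy is (his Corollary 2). His Example 2 shows that this fails for average overtaking optimality. His Question 3 asks whether it holds at least for optimal policies. This suggests:

**Question 2.** For which schedules does the existence of one $\kappa$-optimal policy force every 1-optimal policy, or every optimal policy, to be $\kappa$-optimal?

## 2. Outline and discussion

Each question is answered by a necessary and sufficient condition. Section 3 treats Questions 1 and 1′, and Section 4 treats Question 2. The examples that give necessity are collected in Section 5. The lemmas are proved in Section 6.

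The condition for Question 1 is $k_N/N^{1/2}\to\infty$ (Theorem 1). For Question 1′ we use the following hypotheses, where $0<\gamma\le1$.

(C$_\gamma$) *For every stationary $\pi$ and every $s$ there is a number $g(s,\pi)$ with $V^n(s,\pi)=ng(s,\pi)+o(n^\gamma)$.*

(EPR) *Under every stationary policy, from every initial state, the set of positive recurrent states is reached with probability* 1.

Conditions (C$_1$) and (EPR) are Flynn's, and his Lemma 2 states that (EPR) implies (C$_1$). Under (C$_\gamma$) the critical order is $N^{\gamma/(1+\gamma)}$, and under (EPR) it is still $N^{1/2}$ (Theorem 2).

The main result is that Question 2 has a far lower threshold, namely $(\log N)^2$ (Theorem 3). At or above that order, the full analogue of Flynn's Corollary 2 holds. For every other schedule, a policy can be $\beta$-optimal for all $\beta$ and fail to be $\kappa$-optimal, although another policy is $\kappa$-optimal. The case $k_N\equiv1$, which is the easiest, answers Flynn's Question 3 in the negative.

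The proofs concern power series. Let $\mathcal B$ be the class of series $f(z)=\sum_{j\ge0}a_jz^j$ with real coefficients and $\|f\|\equiv\sup_j|a_j|<\infty$. Write $U_n=a_0+\dots+a_{n-1}$ and
$$\sigma_N^kf=\sum_{j=0}^Nw_ja_j=E\,U_H=\binom{N+k}{k}^{-1}[z^N]\,\frac{f(z)}{(1-z)^{k+1}}, \tag{6}$$
where $[z^N]$ denotes the coefficient of $z^N$. We use the same notation for complex coefficients. When the schedule is understood, $\sigma_N$ means $\sigma_N^{k_N}$. Since $w_j(N,k_N)\to1$ for each $j$, the horizon $H$ tends to infinity in probability. Hence
$$U_n\to u\in(-\infty,\infty]\quad\text{implies}\quad\sigma_Nf\to u. \tag{7}$$
For two policies and an initial state, the *difference series* $f(\beta)=V_\beta(s,\pi_*)-V_\beta(s,\pi)$ lies in $\mathcal B$, and $\sigma_Nf$ is the difference in (4).

**Lemma 1.** *Let $\kappa$ and $\kappa'$ be schedules with $k_N\le k'_N$ for all $N$. For $f\in\mathcal B$,*
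$$\liminf_N\sigma_N^{k_N}f\le\liminf_N\sigma_N^{k'_N}f\le\liminf_{\beta\to1-}f(\beta).$$
*The opposite inequalities hold for the upper limits.*

**Remark 1.** Earlier equivalence theorems for countable $S$ restrict the model. Flynn (1976, Theorems 5 and 6) assumes a Cesàro expansion of the returns or uniform recurrence. Hordijk and Sladký (1977) assume Liapunov conditions. Repeated summation occurs there and in Sladký (1974), but with a different normalization, which makes the criterion more selective rather than less. Jonsson (2017) compares (1) and (2) axiomatically. Bishop, Feinberg and Zhang (2014) find all patterns of equality among the upper and lower Abel and first order Cesàro limits of a bounded sequence.

**Remark 2.** It is classical that Abel's method is strictly stronger than the Cesàro methods of all fixed orders (Hardy (1949)). Cesàro means of variable order were studied by Kaplan (1960), whose paper we have not been able to consult. Lemmas 1 and 2 are elementary, and we claim no priority for them. We know of no earlier form of Theorems 1–4. The logarithm in Theorem 4 has the same source as those of Tauberian remainder theory, the exponential decay of the gamma function on vertical lines (see Korevaar (2004)). The products in the proof of Lemma 4 are those of the inversion theory of Hirschman and Widder (1955).

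## 3. Questions 1 and 1′

In this section nothing is assumed about the existence of $\kappa$-optimal policies.

**Theorem 1.** *For a schedule $\kappa$, the following are equivalent.*

(i) $k_N/N^{1/2}\to\infty$.

(ii) *In every model, $\kappa$-optimality and 1-optimality are equivalent.*

(iii) *In every model, a stationary policy which is $\beta$-optimal for all $\beta\in[0,1)$ is $\kappa$-optimal.*

**Theorem 2.** *Let $0<\gamma\le1$. For a schedule $\kappa$, the following are equivalent.*

(i) $\liminf_Nk_N/N^{\gamma/(1+\gamma)}>0$.

(ii) *In every model satisfying* (C$_\gamma$), *a stationary policy is $\kappa$-optimal in the class of stationary policies if and only if it is 1-optimal in that class.*

*For $\gamma=1$, the theorem remains true with* (EPR) *in place of* (C$_1$).

Both results use a comparison of $H$ with a geometric horizon.

**Lemma 2.** *Let $1\le k\le N$ and $\beta=N/(N+k)$. Let $G$ satisfy $P(G>j)=\beta^j$ for $j\ge0$. Then*
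$$|\sigma_N^kf-f(\beta)|\le\|f\|\,\frac{N}{k(k+1)},\qquad f\in\mathcal B, \tag{8}$$
$$\sum_{n\ge1}n^\gamma\,|P(H=n)-P(G=n)|\le16\,\frac{N^\gamma}{k^{1+\gamma}},\qquad0\le\gamma\le1. \tag{9}$$

**Proof of Theorem 1.** Put $\beta_N=N/(N+k_N)$, which tends to 1. Under (i), inequality (8) gives $\sigma_Nf-f(\beta_N)\to0$ for all $f\in\mathcal B$. Together with Lemma 1, this yields $\liminf\sigma_Nf=\liminf f(\beta)$, and (ii) follows. Clearly (ii) implies (iii). If (i) fails, Example 1 shows that (iii) fails. ∎

**Proof of Theorem 2.** Assume (i) and (C$_\gamma$). Let $f$ be the difference series of two stationary policies, with $\liminf f(\beta)\ge0$. In view of Lemma 1, we need only show that $\liminf\sigma_Nf\ge0$.

We have $U_n=gn+o(n^\gamma)$ for some $g$. If $g<0$, then $f(\beta)=E\,U_G\to-\infty$, which is excluded. If $g>0$, then $\sigma_Nf\to\infty$ by (7). If $g=0$, then for each $\varepsilon>0$ there is a $B$ with $|U_n|\le B+\varepsilon n^\gamma$ for all $n$. By (9), for large $N$,
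$$|\sigma_Nf-f(\beta_N)|\le16B/k_N+16\,\varepsilon N^\gamma/k_N^{1+\gamma}.$$
By (i), $k_N\to\infty$ and $N^\gamma/k_N^{1+\gamma}$ is bounded. Since $\varepsilon$ is arbitrary, the left side tends to 0. This proves (ii), and it covers (EPR) when $\gamma=1$.

If (i) fails, Example 2 satisfies both (C$_\gamma$) and (EPR) and violates the equivalence in (ii). ∎

## 4. Question 2

The answer depends on the number
$$\lambda=\limsup_N\,(\log N)^2/k_N\in[0,\infty].$$
When $\lambda$ is finite we put $\Lambda=\exp(2\lambda/\pi^2)$, where $\pi$ is the usual constant.

**Theorem 3.** *For a schedule $\kappa$, the following are equivalent.*

(i) $\lambda<\infty$.

(ii) *In every model which has a $\kappa$-optimal policy, $\kappa$-optimality and 1-optimality are equivalent.*

(iii) *In every model which has a stationary $\kappa$-optimal policy, each stationary policy which is $\beta$-optimal for all $\beta\in[0,1)$ is $\kappa$-optimal.*

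*Moreover, suppose that $\lambda<\infty$ and that a class $\Omega$ contains a policy which is $(\kappa,\varepsilon)$-optimal in $\Omega$. Then every $\pi_*\in\Omega$ which is 1-optimal in $\Omega$ is $(\kappa,(1+\Lambda)\varepsilon/2)$-optimal in $\Omega$.*

Letting $\varepsilon\to0$ gives the first corollary. Taking $k_N\equiv1$ gives the second.

**Corollary 1.** *If $\lambda<\infty$ and a $(\kappa,\varepsilon)$-optimal policy exists for each $\varepsilon>0$, then every 1-optimal policy is $\kappa$-optimal.*

**Corollary 2.** *A model may have an average overtaking optimal policy and also an optimal policy which is not average overtaking optimal.*

For orders as small as $(\log N)^2$, the bound (8) is useless. Its place is taken by the following result.

**Theorem 4.** *Let $\kappa$ be a schedule.*

(a) *If $\lambda<\infty$, then*
$$\limsup_N|\sigma_Nf|\le\Lambda\,\limsup_{\beta\to1-}|f(\beta)|,\qquad f\in\mathcal B. \tag{10}$$
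*Equality holds for some $f\in\mathcal B$ with $\limsup|f(\beta)|=1$.*

(b) *If $\lambda=\infty$, there is an $f\in\mathcal B$ with*
$$f\ge0\text{ on }[0,1),\qquad\lim_{\beta\to1-}f(\beta)=0,\qquad\liminf_N\sigma_Nf<0=\limsup_N\sigma_Nf. \tag{11}$$

Note that $\|f\|$ does not appear in (10). Subtracting a constant from $f$ and using Lemma 1, we obtain:

**Corollary 3.** *For a schedule $\kappa$, Abel summability and summability by the means $\sigma_N$ are equivalent for all series with bounded terms if and only if $\lambda<\infty$.*

**Proof of Theorem 3.** We start with the last assertion. Let $\pi'\in\Omega$ be $(\kappa,\varepsilon)$-optimal in $\Omega$. Fix $s$ and put $f(\beta)=V_\beta(s,\pi_*)-V_\beta(s,\pi')$. By (1), Lemma 1 and (4),
$$0\le\liminf f(\beta)\le\limsup f(\beta)\le\limsup\sigma_Nf\le\varepsilon.$$
Applying (10) to $f-\varepsilon/2$ gives $\liminf\sigma_Nf\ge(1-\Lambda)\varepsilon/2$. Add to this the inequality (4) for $\pi'$ against any $\pi\in\Omega$. The result is (4) for $\pi_*$ against $\pi$, with $(1+\Lambda)\varepsilon/2$ in place of $\varepsilon$.

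The case $\varepsilon=0$ and (5) show that (i) implies (ii). Clearly (ii) implies (iii). If (i) fails, Example 4 shows that (iii) fails. ∎

The proof of (10) uses an inequality of Duffin and Schaeffer (1937); see also Boas (1954), Section 6.2. *If $\Psi$ is an entire function of exponential type at most $\tau$, and $\Psi$ is real with $|\Psi|\le r$ on the real axis, then $|\Psi(x+iy)|\le r\cosh\tau y$.*

**Proof of Theorem 4.** The case of equality is Example 3, and part (b) is Example 4. Here we prove (10). We may assume that $r=\limsup|f(\beta)|$ is finite.

*Step 1. Growth off the real axis.* Put $F(\zeta)=f(1-e^{-\zeta})$ with $\zeta=x+iy$. Fix $0<\theta<\pi/2$ and let $x_\theta=-\log\cos\theta$. For $x\ge x_\theta$ and $|y|\le\theta$,
$$|1-e^{-\zeta}|^2=1-2e^{-x}\cos y+e^{-2x}\le1-e^{-x}\cos\theta.$$
So $F$ is analytic on this half-strip, and $|F(\zeta)|\le2\|f\|e^x/\cos\theta$ there. Also, $F$ is bounded on the positive real axis.

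The function $F(\zeta)\exp(i\zeta^2/(2\theta))$ has modulus $|F(\zeta)|e^{-xy/\theta}$. It is therefore bounded on the three sides of the half-strip $x\ge x_\theta$, $0\le y\le\theta$, and it is $O(e^x)$ inside. By the Phragmén–Lindelöf theorem it is bounded. Since $F(\bar\zeta)=\overline{F(\zeta)}$, we get
$$|F(x+iy)|\le C_\theta\,e^{x|y|/\theta},\qquad x\ge x_\theta,\ |y|\le\theta. \tag{12}$$

*Step 2. Rescaling.* Write
$$k=k_N,\qquad T=N/k,\qquad\beta=N/(N+k),\qquad X=\log(1+T),$$
so that $1-\beta=e^{-X}$. The numbers $k$, $T$ and $X$ all tend to infinity. Pass to a subsequence along which $|\sigma_Nf|$ tends to its upper limit and $X^2/k\to\mu$. Then $\mu\le\lambda$.

Let $\Psi_N(u)=F(X+u/X)$. By (12), on each compact set these functions are defined and uniformly bounded for large $N$. Along a further subsequence they converge locally uniformly to an entire function $\Psi$. By (12) again, $|\Psi(u)|\le C_\theta e^{|\operatorname{Im}u|/\theta}$ for every $\theta<\pi/2$. Hence $\Psi$ has exponential type at most $2/\pi$. On the real axis $\Psi$ is real and $|\Psi|\le r$. Consequently
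$$|\Psi(iy)|\le r\cosh(2y/\pi). \tag{13}$$

*Step 3. The limit of the means.* Apply Cauchy's formula to (6) on the circle $z=\beta e^{i\omega}$. Put $\omega=t/(T\sqrt k)$ and
$$q=\frac{1-z}{1-\beta}=1+T(1-e^{i\omega}),\qquad\chi(t)=q^{-k-1}e^{-it\sqrt k}.$$
Since $N\omega=t\sqrt k$, dividing by the same formula for $f=1$ gives
$$\sigma_Nf=\int f(z)\chi(t)\,dt\Big/\int\chi(t)\,dt, \tag{14}$$
where both integrals are over $|t|\le\pi T\sqrt k$. For fixed $t$,
$$q=1-\frac{it}{\sqrt k}+O\Big(\frac1{Tk}\Big),\qquad\log q=-\frac{it}{\sqrt k}+\frac{t^2}{2k}+o\Big(\frac1k\Big).$$
Therefore $\chi(t)\to e^{-t^2/2}$ and
$$f(z)=F(X-\log q)=\Psi_N(-X\log q)\to\Psi(i\sqrt\mu\,t).$$

To justify passing to the limit, note that
$$|q|^2=1+2T(1+T)(1-\cos\omega)\ge1+t^2/(3k).$$
Suppose that $|t|\le\sqrt k$. Then $|\chi(t)|\le e^{-t^2/12}$. Also $\operatorname{Re}q\ge1$ and $|q-1|\le|t|/\sqrt k\le1$, so $0\le\log|q|\le\log2$ and $|\arg q|\le|t|/\sqrt k$. Thus (12) with $\theta=1$ gives $|f(z)|\le C_1\exp(X|t|/\sqrt k)$ for large $N$. As $X/\sqrt k$ is bounded, dominated convergence applies on this range.

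For $|t|>\sqrt k$ we have $|\chi(t)|\le(3/4)^{(k-1)/2}\,3k/t^2$ and $|f(z)|\le\|f\|e^X$. This range contributes $O(\sqrt k\,e^X(3/4)^{k/2})$ to each integral, which tends to 0 because $X=O(\sqrt k)$.

It follows from (14) that $\sigma_Nf\to E\,\Psi(i\sqrt\mu\,Z)$, where $Z$ is standard normal. By (13), the modulus of this limit is at most
$$r\,E\cosh(2\sqrt\mu\,Z/\pi)=r\exp(2\mu/\pi^2)\le\Lambda r.\qquad∎$$

## 5. Counterexamples

Examples 1, 2 and 4 give the necessity parts of Theorems 1, 2 and 3. Example 3 shows that the constant in (10) is attained.

We turn a series into a model by the device of Flynn's Examples 1 and 2. Given $f=\sum a_jz^j\in\mathcal B$, let $\mathcal M(f)$ have states $0,1,2,\dots,\infty$ and actions 0 and 1. The state $\infty$ is absorbing and pays nothing. A state $j$ with $1\le j<\infty$ pays $a_j$ and leads to $j+1$ under either action. In state 0, action 0 pays nothing and leads to $\infty$, while action 1 pays $a_0$ and leads to 1. Let $\pi_0$ and $\pi_1$ be the policies that always use actions 0 and 1, respectively.

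From state 0, a policy that begins with action 1 with probability $p$ has expected incomes $pa_0,pa_1,\dots$. From any other state, all policies have the same incomes. Hence:

- If $f\ge0$ on $[0,1)$, then $\pi_1$ is $\beta$-optimal for all $\beta$.
- The policy $\pi_1$ is $\kappa$-optimal if and only if $\liminf\sigma_Nf\ge0$.
- The policy $\pi_0$ is $\kappa$-optimal if and only if $\limsup\sigma_Nf\le0$.

The first two examples exploit the strict log-concavity of the weights (3).

**Lemma 3.** *Let $k\ge1$, $N\ge40k$ and $h=\lfloor N/(20k)\rfloor$. There is a real polynomial $P(z)=\sum_{j=h}^{2N}p_jz^j$ such that $P\ge0$ on $[0,1]$, $P(1)=0$, $\|P\|\le2$, $\sum|p_j|\le8h$, and*
$$\sigma_N^kP\le-10^{-6}N/k^2. \tag{15}$$

We combine these polynomials as follows. Suppose that $0<\gamma\le1$, $\delta>0$ and $\varepsilon_1,\varepsilon_2,\ldots\in(0,1]$ are such that, for each $\nu$,
$$\varepsilon_\nu N^\gamma/k_N^{1+\gamma}\ge\delta\quad\text{for infinitely many }N. \tag{16}$$
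Choose $N_1<N_2<\cdots$ in turn, with $N_\nu\ge40k_{N_\nu}$ and $N_\nu$ satisfying the $\nu$th inequality (16). Let $P_\nu$ and $h_\nu$ be given by Lemma 3 for $N=N_\nu$ and $k=k_{N_\nu}$, and put $Q_\nu=h_\nu^{\gamma-1}P_\nu$. By (7) and $k_N/N\to0$, we can take $N_\nu$ so large that
$$h_\nu>2N_{\nu-1},\qquad\Big|\sigma_{N_\nu}\sum_{l<\nu}\varepsilon_lQ_l\Big|\le1/\nu .$$

Let $f=\sum_\nu\varepsilon_\nu Q_\nu$. Different terms involve different powers of $z$, so $\|f\|\le2$. The terms after the $\nu$th do not affect $\sigma_{N_\nu}f$. Since $h_\nu\le N_\nu/k_{N_\nu}$, inequalities (15) and (16) give $\sigma_{N_\nu}f\le1/\nu-10^{-6}\delta$. Thus
$$f\ge0\text{ on }[0,1),\qquad\liminf_N\sigma_Nf<0. \tag{17}$$

**Example 1.** Suppose that $k_N/N^{1/2}$ does not tend to infinity. Then (16) holds with $\gamma=1$, $\varepsilon_\nu=1$ and some $\delta>0$. By (17), the policy $\pi_1$ of $\mathcal M(f)$ is $\beta$-optimal for all $\beta$ and is not $\kappa$-optimal.

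**Example 2.** Suppose that $\liminf k_N/N^{\gamma/(1+\gamma)}=0$. Then (16) holds with $\varepsilon_\nu=2^{-\nu}$ and $\delta=1$. The partial sums of $f$ satisfy $|U_n|\le8\cdot2^{-\nu}h_\nu^\gamma$ for $h_\nu<n\le2N_\nu$, and they vanish outside these ranges. Hence $U_n=o(n^\gamma)$.

Take the states $0$, $\infty$ and $(\nu,j)$, where $\nu\ge1$ and $1\le j\le2N_\nu$. States 0 and $\infty$ pay nothing, and $\infty$ is absorbing. In state 0, action 0 leads to $\infty$, and action 1 leads to $(\nu,1)$ with probability $2^{-\nu}$. Under either action, the state $(\nu,j)$ pays $[z^j]Q_\nu$ and leads to $(\nu,j+1)$, or to $\infty$ if $j=2N_\nu$.

Absorption is certain, so (EPR) holds. From state 0, the expected incomes under $\pi_1$ are the coefficients of $f$. All other income streams of stationary policies are eventually zero, so (C$_\gamma$) holds. By (17), $\pi_1$ is $\beta$-optimal for all $\beta$, but it fails (4) with $\varepsilon=0$ against the stationary policy $\pi_0$.

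The remaining examples are built from oscillations in the variable $-\log(1-z)$. For real $\tau$ and $b$, define
$$F_{\tau,b}(x)=\exp\big(i\tau(x-b)-(x-b)^2/2\big),\qquad f_{\tau,b}(z)=F_{\tau,b}(-\log(1-z)).$$
The coefficients of $f_{-\tau,b}$ are the complex conjugates of those of $f_{\tau,b}$. For $N,k\ge1$ put
$$L_{N,k}=\sum_{m=k+1}^{k+N}\frac1m,\qquad v_{N,k}=\sum_{m=k+1}^{k+N}\frac1{m^2}.$$
Comparison with integrals gives
$$\log\frac{N+k+1}{k+1}\le L_{N,k}\le\log\frac{N+k}{k},\qquad\frac1{k+1}-\frac1{N+k+1}\le v_{N,k}\le\frac1k. \tag{18}$$

**Lemma 4.** *There is an absolute constant $C$ such that*

(a) $\|f_{\tau,b}\|\le C\exp(\pi|\tau|/2-b)$;

(b) $|\sigma_N^kf_{\tau,b}|\le C\exp(\pi|\tau|/2-|L_{N,k}-b|)$ *for all $N,k\ge1$.*

*Furthermore, for each fixed $D$,*

(c) $\sigma_N^kf_{\tau,b}=\exp(\tau^2v_{N,k}/2)\,F_{\tau,b}(L_{N,k})+o(1)$ *as $k\to\infty$, uniformly in $N$, $b$ and $|\tau|\le D\sqrt k$.*

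By (b) and (18), $\sigma_Nf_{\tau,b}\to0$ for every schedule when $\tau$ and $b$ are fixed.

**Example 3.** If $\lambda=0$, then $f=1$ gives equality in (10). Suppose that $0<\lambda<\infty$. Choose $N_\nu\to\infty$ so that $(\log N_\nu)^2/K_\nu\to\lambda$, where $K_\nu=k_{N_\nu}$. Put
$$b_\nu=L_{N_\nu,K_\nu},\qquad\tau_\nu=\frac2\pi\big(b_\nu-\sqrt{b_\nu}\big),\qquad g_\nu=\tfrac12(f_{\tau_\nu,b_\nu}+f_{-\tau_\nu,b_\nu}).$$
By (18), $b_\nu\sim\log N_\nu$ and $K_\nu v_{N_\nu,K_\nu}\to1$. In particular $\tau_\nu^2/K_\nu\to4\lambda/\pi^2$. Lemma 4 now gives $\|g_\nu\|\to0$ and $\sigma_{N_\nu}g_\nu\to\Lambda$.

After passing to a subsequence, we may assume that
$$b_\nu-b_{\nu-1}\ge\nu,\qquad\|g_\nu\|\le\frac{2^{-\nu}}{N_{\nu-1}+1},\qquad|\sigma_{N_\nu}(g_1+\dots+g_{\nu-1})|\le\frac1\nu .$$
Then $f=\sum g_\nu$ belongs to $\mathcal B$. Since $|\sigma_Ng|\le(N+1)\|g\|$ for every $g$, we have $\sigma_{N_\nu}f\to\Lambda$. On the other hand,
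$$|f(1-e^{-x})|\le\sum_\nu e^{-(x-b_\nu)^2/2},$$
so $\limsup|f(\beta)|\le1$. By (10), this upper limit equals 1, and (10) is an equality.

The last example is more delicate. Its means must dip below zero without rising appreciably above zero at any $N$, however irregular the schedule is.

**Lemma 5.** *Suppose that $\lambda=\infty$. There is a $c>0$ such that, for every $\delta>0$, some $g\in\mathcal B$ satisfies:*

(a) $\|g\|\le\delta$;

(b) $|g(\beta)|\le\delta$ *on $[0,1)$, and $g(\beta)\to0$ as $\beta\to1-$;*

(c) $\sigma_Ng\le\delta$ *for all $N$, and $\sigma_Ng\to0$;*

(d) $\sigma_Ng\le-c$ *for some $N$.*

**Example 4.** Suppose that $\lambda=\infty$. For $\nu\ge1$, take $g_\nu$ from Lemma 5 with $\delta=c\,2^{-\nu-1}$, and let $N_\nu$ be as in (d). By (a), $N_\nu+1\ge2^{\nu+1}$. The sum $f_0=\sum g_\nu$ lies in $\mathcal B$, and (b), (c) and (d) give
$$f_0(\beta)\to0,\qquad\limsup_N\sigma_Nf_0\le0,\qquad\sigma_{N_\nu}f_0\le-c/2 .$$

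It remains to make the series nonnegative. Put
$$e_n=3\sup\{|f_0(\beta)|:1-1/n\le\beta<1\},\qquad f_1(z)=(1-z)\sum_{n\ge1}e_nz^{n-1}.$$
The partial sums of $f_1$ are the numbers $e_n$, which decrease to 0. Hence $f_1\in\mathcal B$, $f_1(\beta)\to0$ and $\sigma_Nf_1\to0$. Given $\beta\in[0,1)$, let $n=\lfloor1/(1-\beta)\rfloor$. Then $\beta\ge1-1/n$ and $\beta^n\le e^{-1/2}$, so
$$f_1(\beta)\ge e_n(1-\beta^n)\ge e_n/3\ge|f_0(\beta)|.$$
Therefore $f=f_0+f_1$ satisfies (11); the inequality $\limsup\sigma_Nf\ge0$ comes from Lemma 1.

In $\mathcal M(f)$, the stationary policy $\pi_0$ is $\kappa$-optimal. The stationary policy $\pi_1$ is $\beta$-optimal for all $\beta$ and is not $\kappa$-optimal.

## 6. Proofs

We now prove Lemmas 1–5.

**Proof of Lemma 1.** Adding a constant to $f$ adds that constant to all the means. It therefore suffices to assume that $\sigma_N^{k_N}f\ge0$ for all $N\ge n$, where $n\ge1$, and to show that the other two lower limits are nonnegative. The second inequality of the lemma then follows on taking $\kappa'$ in the role of $\kappa$.

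Let $g=f+B(1-z^n)$. The mean $\sigma_N^k(1-z^n)=1-w_n(N,k)$ is nonnegative, and it equals 1 for $N<n$. So for large $B$ we have $g(0)\ge0$ and $\sigma_N^{k_N}g\ge0$ for all $N\ge1$. From (6) and Pascal's rule,
$$(N+k)\,\sigma_N^kg=N\,\sigma_{N-1}^kg+k\,\sigma_N^{k-1}g,\qquad\sigma_0^kg=g(0).$$
Since $\kappa$ is nondecreasing, induction on $N+k$ gives $\sigma_N^kg\ge0$ whenever $k\ge k_N$. That is,
$$\sigma_N^kf\ge-B(1-w_n(N,k)),\qquad k\ge k_N. \tag{19}$$

For $k=k'_N$, the right side tends to 0. Next fix $0<\beta<1$ and take $k=\lceil N(1-\beta)/\beta\rceil$, which exceeds $k_N$ for large $N$. Then $w_j\le\beta^j$ and $w_j\to\beta^j$. By dominated convergence, (19) yields $f(\beta)\ge-B(1-\beta^n)$. Now let $\beta\to1$. For the upper limits, replace $f$ by $-f$. ∎

**Proof of Lemma 2.** By (3), $d_j\equiv\beta^j-w_j\ge0$. Formula (6), applied to $(1-z)^{-1}$ and $(1-z)^{-2}$, gives
$$\sum w_j=1+\frac N{k+1},\qquad\sum(j+1)w_j=\Big(1+\frac N{k+1}\Big)\Big(1+\frac N{k+2}\Big).$$
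The corresponding sums for $\beta^j$ are $1+N/k$ and $(1+N/k)^2$. Hence
$$\sum d_j=\frac N{k(k+1)},\qquad\sum(j+1)d_j\le\frac{8N^2}{k^3}.$$
The first of these proves (8).

For $j\le N$ we have $P(H=j+1)=kw_j/(N+k-j)$. It follows that, for all $j\ge0$,
$$P(H=j+1)-P(G=j+1)=\frac{j\,P(H=j+1)}{N+k}-(1-\beta)d_j .$$
The left side sums to zero. So the two nonnegative terms on the right have the same sum, $(1-\beta)\sum d_j\le1/k$. This proves (9) for $\gamma=0$.

For $\gamma=1$, use $E\,H(H-1)=2\sum jw_j\le8N^2/k^2$ and $1-\beta\le k/N$. Each of the two terms then contributes at most $8N/k^2$. Hölder's inequality gives the intermediate values of $\gamma$. ∎

**Proof of Lemma 3.** Let $\rho_j=w_{j+h}/w_j$ and $\rho=\rho_h$, and put
$$P(z)=(z^h+\dots+z^{2h-1})(\rho-z^h)^2(1-z^{N+1}).$$
Since $0<\rho<1$ and $4h\le N/5$, every assertion except (15) is immediate. The factor $1-z^{N+1}$ does not affect $\sigma_N^k$, so
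$$\sigma_N^kP=\sum_{j=h}^{2h-1}w_j\Big[(\rho-\rho_j)^2-\rho_j\rho_{j+h}\Big(\frac{\rho_j}{\rho_{j+h}}-1\Big)\Big]. \tag{20}$$

Let $\ell(x)=\log\big((N+k-x)/(N-x)\big)$, so that $-\log\rho_j=\ell(j)+\dots+\ell(j+h-1)$. On $[0,N/2]$,
$$0<\ell\le\frac{2k}N,\qquad\frac k{2N^2}\le\ell'\le\frac{4k}{N^2}.$$
Put $\eta=kh^2/N^2$, which is at most $1/400$. For $h\le j<2h$, these bounds give
$$w_j\ge0.8,\qquad\rho_j,\ \rho_{j+h}\ge0.9,\qquad0\le\rho-\rho_j\le4\eta,\qquad\rho_j/\rho_{j+h}-1\ge\eta/2 .$$
The bracket in (20) is thus at most $16\eta^2-0.4\eta\le-0.36\eta$. Hence $\sigma_N^kP\le-h\eta/4$. Since $h\ge N/(40k)$, this gives (15). ∎

**Proof of Lemma 4.** Let $\phi(u)=(2\pi)^{-1/2}e^{-u^2/2}$. The Gaussian Fourier integral, taken along any horizontal line $\xi=t+iy$, gives
$$f_{\tau,b}(z)=\int(1-z)^{-i\xi}\,e^{-i\xi b}\,\phi(\xi-\tau)\,d\xi .$$
The integral converges uniformly on compact subsets of $|z|<1$, so coefficients may be computed under the integral sign. We shall use
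$$\prod_{m\ge1}\Big(1+\frac{t^2}{m^2}\Big)=\frac{\sinh\pi t}{\pi t}\le e^{\pi|t|},\qquad\int e^{\pi|t|/2}\,|\phi(t\pm i-\tau)|\,dt\le Ce^{\pi|\tau|/2}. \tag{21}$$

For (a), take $y=-1$. Then $i\xi=1+it$ and $|e^{-i\xi b}|=e^{-b}$. The coefficient of $z^j$ in $(1-z)^{-i\xi}$ is $\prod_{m=1}^j(1+it/m)$. Now apply (21).

By (6), $\sigma_N^k(1-z)^{-i\xi}=\prod_{m=k+1}^{k+N}(1+i\xi/m)$. Writing $L=L_{N,k}$ and $v=v_{N,k}$, we obtain
$$\sigma_N^kf_{\tau,b}=\int e^{i\xi(L-b)}R(\xi)\,\phi(\xi-\tau)\,d\xi,\qquad R(\xi)=\prod_{m=k+1}^{k+N}\Big(1+\frac{i\xi}m\Big)e^{-i\xi/m}. \tag{22}$$
The squared modulus of the $m$th factor of $R$ is $\big((1-y/m)^2+t^2/m^2\big)e^{2y/m}$. For $y=\pm1$ this is at most $1+t^2/(m-1)^2$, because $m\ge2$ and $1+1/m\le e^{1/m}\le m/(m-1)$. So $|R(\xi)|\le e^{\pi|t|/2}$ on both lines. Choose the line on which $|e^{i\xi(L-b)}|=e^{-|L-b|}$. Then (21) gives (b).

For (c), take $y=0$ in (22). The error is at most
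$$\int\big|R(\tau+u)-e^{\tau^2v/2}\big|\,\phi(u)\,du .$$
For real $|\xi|\le k/2$ we have $R(\xi)=\exp\big(\xi^2v/2+O(|\xi|^3/k^2)\big)$. As $v\le1/k$, the integrand tends to 0 for each $u$, uniformly in $N$ and $|\tau|\le D\sqrt k$. For all real $\xi$ we have $|R(\xi)|\le e^{\xi^2/(2k)}$. Hence, for $k\ge4$, the integrand is at most $2e^{D^2+u^2/4}\phi(u)$. Dominated convergence proves (c). ∎

**Proof of Lemma 5.** A schedule either is eventually constant or tends to infinity.

*Case 1: $k_N=k$ for all large $N$.* We use a higher order version of the blocks in Flynn's Lemma 5. For a large integer $n$, let $M=n^{2k+2}$, $h=n^{2k+1}$ and
$$g(z)=-n^{-k-1}z^M(1+z+\dots+z^{h-1})(1-z^h)^{k+1}.$$
Then $\|g\|\le(2/n)^{k+1}$. For $u>0$,
$$|g(e^{-u})|\le n^{-k-1}h\,(hu)^{k+1}e^{-Mu}\le(k+1)!/n.$$
Since $g$ is a polynomial with $g(1)=0$, both $g(\beta)$ and $\sigma_Ng$ tend to 0.

For $N<M$ we have $\sigma_Ng=0$. For $N\ge M$ we have $k_N=k$, provided $n$ is large, and then
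$$\sigma_Ng=-n^{-k-1}\binom{N+k}k^{-1}[z^{N-M}](1+z+\dots+z^{h-1})^{k+2}\le0 .$$
The last polynomial has at most $(k+2)h$ coefficients, and their sum is $h^{k+2}$. One of them is therefore at least $h^{k+1}/(k+2)$. If $n\ge k+2$, the corresponding $N$ satisfies $\binom{N+k}k\le(N+1)^k\le(2M)^k$. Since $n^{-k-1}h^{k+1}=M^k$, we get $\sigma_Ng\le-2^{-k}/(k+2)$. Taking $n$ large proves the lemma with $c=2^{-k}/(k+2)$.

*Case 2: $k_N\to\infty$.* We first find horizons before which the schedule has been nearly constant for a long time. Since $\lambda=\infty$, the sequence $\sqrt{k_N}-\varepsilon\log N$ is unbounded below for each $\varepsilon>0$. So there are arbitrarily large $M$ at which it is negative and no larger than any earlier term. With $K=k_M$, this means
$$\sqrt K\le\varepsilon\log M,\qquad\sqrt{k_N}\ge\sqrt K-\varepsilon\log(M/N),\quad1\le N\le M. \tag{23}$$
Take a sequence of such pairs $(\varepsilon,M)$ with $\varepsilon\to0$ and $M\to\infty$. Then $K\to\infty$. All terms $o(1)$ below refer to this sequence.

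Fix an integer $p\ge3/\delta$. Put $b=L_{M,K}$ and
$$g=-\frac1p\sum_{|l|<p}\Big(1-\frac{|l|}p\Big)e^{-l^2/2}f_{l\sqrt K,\,b}\,.$$
This series has real coefficients, and $\sigma_Ng\to0$ as $N\to\infty$. Since $\sum_le^{-l^2/2}<3$,
$$|g(1-e^{-x})|\le(3/p)\,e^{-(x-b)^2/2},$$
which gives (b). By (18) and (23),
$$b\ge\log M-\log(K+1)\ge\sqrt K/\varepsilon-\log(K+1).$$
The weights $p^{-1}(1-|l|/p)$ sum to 1, so Lemma 4(a) gives $\|g\|\le C\exp(\pi p\sqrt K/2-b)=o(1)$. Thus (a) holds far enough along the sequence.

To bound $\sigma_Ng$ from above, first let $\log(M/N)\ge2p\sqrt K$. By (18), $L_{N,k_N}\le1+\log N$, so
$$b-L_{N,k_N}\ge2p\sqrt K-\log(K+1)-1.$$
Lemma 4(b) gives, uniformly in these $N$,
$$|\sigma_Ng|\le Ce\,(K+1)\exp\big((\pi/2-2)p\sqrt K\big)=o(1).$$

All other $N$, including all $N\ge M$, satisfy $k_N\ge(1-2p\varepsilon)^2K$ once $2p\varepsilon<1$. This follows from (23) and the monotonicity of $\kappa$. Lemma 4(c), with $D=2p$, therefore applies uniformly in these $N$. With $y=L_{N,k_N}-b$ and $\alpha=1-Kv_{N,k_N}$, it gives
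$$\sigma_Ng=-\frac{e^{-y^2/2}}p\sum_{|l|<p}\Big(1-\frac{|l|}p\Big)e^{-\alpha l^2/2}\,e^{il\sqrt K\,y}+o(1). \tag{24}$$
By (18), $\alpha\ge1-(1-2p\varepsilon)^{-2}$, and this lower bound tends to 0. Since $p$ is fixed, replacing $\alpha$ by $\max(\alpha,0)$ changes (24) by a term that is uniformly $o(1)$.

For $\alpha\ge0$, the sum in (24) equals $E\,\Phi_p(\sqrt K\,y+\sqrt\alpha\,Z)$. Here $Z$ is standard normal and
$$\Phi_p(u)=\sum_{|l|<p}(1-|l|/p)\,e^{ilu}\ge0$$
is Fejér's kernel. Hence $\sup_N\sigma_Ng\le o(1)$, which gives (c).

Finally, at $N=M$ we have $y=0$, and $\alpha\to0$ by (18). So (24) gives $\sigma_Mg\to-\Phi_p(0)/p=-1$. Thus (d) holds with $c=\frac12$. ∎
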